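# Logarithmic oracle inequalities for un-pooled lasso, group lasso and kernel penalties in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Un-pooled regularization gives each component of an additive model its own penalty parameter. Standard oracle inequalities for tuning $J$ such parameters have a remainder of order $J/n$, up to logarithms. We show that for lasso, group lasso, kernel norm and trend filtering penalties, this remainder can be replaced by a factor $\log(nJ)$. The errors are Gaussian with known variance, the design is arbitrary, and risk is expected squared error at the design points. A penalized validation rule then has risk at most $O(\log nJ)$ times the sum of $\sigma^2/n$ and the risk of the best deterministic choice of all $J$ parameters. This requires the number of predictors, the signal-to-noise ratio and the logarithmic range of the parameters to be at most polynomial in $nJ$. The logarithmic order is optimal. For arbitrary semi-norms we obtain the same bound with an extra degrees-of-freedom term. In contrast, if the penalties are raised to any power larger than one, every estimator loses a factor of order $J$ on some design. The rule searches over subsets of components, and we make no claim of computational efficiency.

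Keywords: additive models, oracle inequality, reverse Poincaré inequality, risk inflation, validation.

## 1 Introduction

Consider responses $y_i$ observed at fixed covariates $x_i$,

$$y_i=g^*(x_i)+\epsilon_i, \tag{1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. We fit a sum of $J$ components to a training set $T$ of size $n$. Component $j$ lies in a linear space of functions $\mathcal G_j$ with a semi-norm $P_j$. The fitted model is $\hat g_\lambda=\sum_j\hat g_j$, where

$$(\hat g_1,\dots,\hat g_J)\in\arg\min_{g_j\in\mathcal G_j}\ \frac12\Big\|y-\sum_{j=1}^J g_j\Big\|_T^2+\sum_{j=1}^J\lambda_jP_j^{v}(g_j). \tag{2}$$

Here $\|\cdot\|_T^2$ is the mean square over $T$. With $v=1$, this covers the weighted lasso, the weighted group lasso, multiple kernel learning and additive trend filtering. The spaces $\mathcal G_j$ may overlap, and $g^*$ need not lie in their sum.

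Bengio (2000) asked how many hyperparameters can be tuned before the tuning itself overfits. Feng and Simon (2016, 2020) bounded the entropy of the fitted models and showed that, under a Lipschitz condition, validation costs about $J\log n/n$. Their bound preserves the oracle rate while $J$ is at most about $n$ times the oracle risk. They also noted that the best choice of $J$ depends on how fast the oracle improves as parameters are added.

Later bounds for tuning across tasks also grow polynomially with $J$ (Le, Nguyen and Nguyen 2026; Nguyen and Nguyen 2026). Červinka (2027) explains why minimizing the validation loss overfits when every predictor has its own parameter. These results leave open whether the un-pooled oracle can be matched when $J$ is comparable to $n$ or much larger.

Logarithmic costs are known for narrower oracles. Donoho and Johnstone (1994) match ideal coordinatewise shrinkage within a factor of about $2\log n$ under an orthogonal design. Foster and George (1994) allow correlated predictors, but their oracle is least squares on a subset. Bellec and Yang (2020) select among many quadratic penalties, used one at a time. Baraud, Giraud and Huet (2014) select among arbitrary estimators. For the lasso, their bound contains the expected support size of the oracle in addition to its risk. The difficulty with a correlated design is that a shrinkage estimator might combine very many components and still have small variance. Its parameters could then carry more information than the data can recover.

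We prove that this cannot happen for the usual norm penalties. The precise condition is that the dual unit balls are described by convex quadratic inequalities, and the number of inequalities enters through its logarithm. Let $R(\lambda)$ be the risk of $\hat g_\lambda$ at the design points. Under the polynomial bounds stated in the abstract, we construct an estimator $\tilde g$ such that

$$E\|\tilde g-g^*\|_T^2\ \lesssim\ \log(nJ)\Big(\inf_\lambda R(\lambda)+\frac{\sigma^2}{n}\Big)$$

for every design. No sparsity, restricted eigenvalue or smoothness condition is needed. If the oracle risk is $n^{-\alpha}$ with $0<\alpha\le 1$, polynomially many parameters cost one factor of $\log n$, and $\tilde g$ is consistent whenever $\log J=o(n^\alpha)$. For every $v>1$ the conclusion is false.

Section 2 states the oracle inequalities and the two geometric facts behind them. Section 3 gives lower bounds, Section 4 is a discussion, and Section 5 contains the proofs.

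## 2 Main Result

### 2.1 Training/Validation Split

For a data set $A$, let $\langle f,h\rangle_A$ be the average of $f(x_i)h(x_i)$ over $A$, and let $\|\cdot\|_A$ be the corresponding norm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $\kappa$ and $c$ denote positive absolute constants. Except in Section 3 we take $v=1$. We assume that the minimum in (2) is attained.

The parameters range over

$$\Lambda=\big([\lambda_{\min},\lambda_{\max}]\cup\{\infty\}\big)^J,\qquad \lambda_{\min}>0.$$

Setting $\lambda_j=\infty$ removes component $j$, and $|\lambda|_0$ is the number of finite entries of $\lambda$. For deterministic $\lambda$, define

$$R(\lambda)=E\|\hat g_\lambda-g^*\|_T^2,\qquad \operatorname{var}(\lambda)=E\|\hat g_\lambda-E\hat g_\lambda\|_T^2,\qquad \operatorname{df}(\lambda)=\frac1{\sigma^2}\sum_{i\in T}\operatorname{cov}\big(y_i,\hat g_\lambda(x_i)\big).$$

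Note that $\operatorname{var}(\lambda)\le R(\lambda)$.

Let $\Gamma_0\subset[\lambda_{\min},\lambda_{\max}]$ have $N$ points. Put $\Gamma=(\Gamma_0\cup\{\infty\})^J$ and $\ell=\log(2JN)$. Given an independent validation set $V$ of size $n_V$, we select

$$\hat\lambda\in\arg\min_{\lambda\in\Gamma}\ \|y-\hat g_\lambda\|_V^2+\frac{4\sigma^2\ell}{n_V}|\lambda|_0. \tag{3}$$

This is a complexity penalty of the usual kind (Barron, Birgé and Massart 1999). Our contribution is to show that it competes with every $\lambda$, including those with $|\lambda|_0=J$.

**Definition 1.** *The dual ball of $P_j$ is*

$$B_j=\{r\in\mathbb R^n:\ \langle r,g\rangle_T\le P_j(g)\ \text{ for all } g\in\mathcal G_j\}.$$

*The penalties have quadratic size $M$ if each $B_j$ is the solution set of $M_j\ge1$ inequalities $q(r)\le0$, where each $q$ is a convex polynomial of degree at most two, and $\sum_jM_j=M$.*

The following table gives the main examples.

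| Component | Dual ball | $M_j$ |
|---|---|---|
| Lasso on $p_j$ predictors | $\lVert X_j^\top r\rVert_\infty\le n$ | $2p_j$ |
| Group lasso | $\lvert X_j^\top r\rvert^2\le n^2$ | $1$ |
| Kernel norm with Gram matrix $K_j$ | $r^\top K_jr\le n^2$ | $1$ |

An unpenalized subspace with basis matrix $X_0$ adds the single inequality $|X_0^\top r|^2\le0$. Hence a Sobolev semi-norm has $M_j\le2$. A trend filtering component is a lasso in a spline basis with an unpenalized polynomial part, so it has $M_j\le2n+1$.

We first take $V$ to be a replicate of $T$, with the same covariates and independent errors. Corollary 1 removes the need for a replicate.

**Theorem 1.** *Suppose that $V$ is a replicate of $T$ and that $\|g^*\|_T\le b\sigma$. Let $\Gamma_0$ be a geometric grid from $\lambda_{\min}$ to $\lambda_{\max}$ with ratio at most $1+\delta$, where $\delta=1/\{n(1+b^2)\}$.*

*(a) If the penalties have quadratic size $M$ and $L=\log(2nMN)$, then*

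$$E\|\hat g_{\hat\lambda}-g^*\|_T^2\le\inf_{\lambda\in\Lambda}\Big\{6R(\lambda)+\kappa L\Big(\operatorname{var}(\lambda)+\frac{\sigma^2}{n}\Big)\Big\}. \tag{4}$$

*(b) For arbitrary semi-norms,*

$$E\|\hat g_{\hat\lambda}-g^*\|_T^2\le\inf_{\lambda\in\Lambda}\Big\{6R(\lambda)+\kappa \ell\Big(\operatorname{var}(\lambda)+\frac{\sigma^2}{n}\Big)+\frac{\sigma^2\operatorname{df}(\lambda)}{n}\Big\}. \tag{5}$$

The grid can be chosen with $N\le2+2n(1+b^2)\log(\lambda_{\max}/\lambda_{\min})$. Thus $L=O(\log nJ)$ when $M$, $b$ and $\log(\lambda_{\max}/\lambda_{\min})$ are at most polynomial in $nJ$.

*Proof Sketch.* A union bound shows that (3) competes with any grid point at a price of order $\sigma^2\ell/n$ per retained component. Under the condition in (a), we show that any fit is well approximated by keeping about $1+n\operatorname{var}(\lambda)/\sigma^2$ of its components, with their original parameters. The squared error of this approximation is at most of order $L\{\operatorname{var}(\lambda)+\sigma^2/n\}$. The full proof is in Section 5. □

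With a single sample, draw an independent vector $\xi\sim N(0,\sigma^2I_n)$. Use $y+\xi$ for training and $y-\xi$ for validation, as in Nemirovski (2000). These are independent replicates with noise level $\sqrt2\sigma$. Let $\tilde g$ be the estimator of Theorem 1 for these data, with the parameter range multiplied by $\sqrt2$.

**Corollary 1.** *Suppose that the penalties have quadratic size $M$ and that $\|g^*\|_T\le b\sigma$. Then*

$$E\|\tilde g-g^*\|_T^2\le\kappa L\Big(\inf_{\lambda\in\Lambda}R(\lambda)+\frac{\sigma^2}{n}\Big), \tag{6}$$

*where $R(\lambda)$ is the risk of (2) fitted to the original sample.*

The proofs rest on two facts about projections of Gaussian vectors. To state them, rescale so that $\sigma=1$. Write the training responses as $y=\theta+z$ with $z\sim N(0,I_n)$. For closed convex sets $C_1,\dots,C_J$ that contain the origin, put

$$C_S=\bigcap_{j\in S}C_j,\qquad \phi_S(y)=y-\Pi_{C_S}(y),\qquad \phi=\phi_{\{1,\dots,J\}},$$

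where $\Pi$ is Euclidean projection and $C_\emptyset=\mathbb R^n$.

Take $C_j=\lambda_jB_j$, with $C_j=\mathbb R^n$ if $\lambda_j=\infty$. The optimality conditions for (2) say that the residual $r$ lies in each $C_j$, and that $\langle r,\hat g_j\rangle_T=\lambda_jP_j(\hat g_j)$ for finite $\lambda_j$. So the vector of values of $\hat g_j$ is an outward normal to $C_j$ at $r$. It follows that $\phi(y)$ is the vector of fitted values. Likewise, $\phi_S(y)$ is the fit obtained by removing the components outside $S$.

Define

$$\nu=E|\phi-E\phi|^2,\qquad d=E[z^\top\phi],\qquad \mathcal E(\tau)=E\min_{S}\big\{|\phi_S-\phi|^2+\tau|S|\big\}.$$

In the regression problem, $\nu=n\operatorname{var}(\lambda)$ and $d=\operatorname{df}(\lambda)$.

#### 2.1.1 Arbitrary Semi-norms

The first fact is that a few of the sets nearly determine the projection onto their intersection.

**Lemma 1.** *For all closed convex sets $C_j$ containing the origin, all $\theta$ and all $\tau>0$,*

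$$\mathcal E(\tau)\le13\sqrt{\tau\nu d}+20\tau\nu+3\tau. \tag{7}$$

Neither $J$ nor $n$ appears in this bound, and the sets may meet at arbitrarily small angles.

#### 2.1.2 Quadratic Dual Constraints

The degrees of freedom can greatly exceed the variance, even for one group lasso penalty. Theorem 1(a) therefore needs a finer quantity. The Gaussian Poincaré inequality gives $\nu\le E\|\nabla\phi\|_F^2$. The second fact is that this inequality can be reversed up to a logarithm. In the terminology of Chatterjee (2014), these estimators are at most logarithmically superconcentrated.

**Lemma 2.** *Suppose that the sets $C_j$ are described by $M\ge1$ convex polynomial inequalities of degree at most two in total. Then, for all $\theta$,*

$$E\|\nabla\phi\|_F^2\le40\,\nu\log(2nM)+3. \tag{8}$$

*Moreover, (7) holds with $d$ replaced by the right side of (8).*

For the lasso, Lemma 2 also determines how far un-pooling can improve the oracle. Let $X$ be any matrix of $p$ predictors, and define the ideal subset risk

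$$R_0=\min_{S}\Big\{\min_\beta\|X_S\beta-g^*\|_T^2+\frac{\sigma^2|S|}{n}\Big\}.$$

**Corollary 2.** *For the lasso with one parameter per predictor, and for every $X$ and $g^*$,*

$$\frac{R_0}{\kappa\sqrt{\log(2np)}}-\frac{\sigma^2}{n}\ \le\ \inf_{\lambda\in(0,\infty]^p}R(\lambda)\ \le\ R_0.$$

The left side is a lower bound on the risk of every lasso with fixed weights, at every signal and design.

### 2.2 Validation at New Covariates

Now let the covariates in $V$ be arbitrary. We do not assume that they resemble those in $T$. The bound then contains a second logarithm.

**Theorem 2.** *Suppose that the penalties have quadratic size $M$. Let $\Gamma_0$ be any grid of $N$ points, and put $L=\log(2nMN)$. Suppose that, for each $\lambda\in\Gamma$, the minimizer $(\hat g_1,\dots,\hat g_J)$ of (2) is almost surely unique. Then, for each such $\lambda$,*

$$E\,\#\{j:\hat g_j\ne0\}\le40\log(2nM)\,\frac{n\operatorname{var}(\lambda)}{\sigma^2}+3. \tag{9}$$

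*Moreover,*

$$E\|\hat g_{\hat\lambda}-g^*\|_V^2\le\min_{\lambda\in\Gamma}\Big\{2E\|\hat g_\lambda-g^*\|_V^2+\kappa L^2\,\frac{n\operatorname{var}(\lambda)+\sigma^2}{n_V}\Big\}. \tag{10}$$

Bellec and Zhang (2021) used Stein's formula to study the support size of the lasso. Inequality (9) holds for every design, and it covers group and kernel penalties, whose degrees of freedom are not a support size.

## 3 Lower Bounds

The logarithm in (6) is necessary, and so is the restriction to $v=1$.

**Theorem 3.** *Let $\sigma=1$ and let $J\ge8$ be even. Write $R^*=\min_{\lambda\in\{1,\infty\}^J}R(\lambda)$. In each case below there are a design, one-dimensional components and a finite set of signals with the stated properties.*

*(a) For $v=1$ and $n=J$, every signal has $R^*\le2/n$, while every estimator has risk at least $c\log J/n$ at some signal.*

*(b) For any $v>1$ and $n=J+1$, every signal has $R^*\le3/n$, while every estimator has risk at least $cJ/n$ at some signal.*

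*For fixed $v$, the norms of the signals are at most polynomial in $J$.*

*Proof.* We identify functions with their vectors of values, and write $e_j$ for the coordinate vectors.

(a) Take $g_j=\beta_je_j$ and $nP_j(g_j)=|\beta_j|$. The signals are $\theta=\frac12\sqrt{\log J}\,e_k$ for $k=1,\dots,J$. Keeping only component $k$ gives soft thresholding at level one, whose mean squared error is at most two. Any two signals have squared distance $\frac12\log J$ and Kullback–Leibler divergence $\frac14\log J$. Fano's inequality gives the claim. This is the lower bound of Donoho and Johnstone (1994), up to its constant.

(b) Put $\psi(t)=\operatorname{sign}(t)|t|^{v-1}$. This function is strictly increasing and $\psi'(1)>0$. Hence there is $c_v>0$ such that

$$\chi(u):=u\{\psi(1+u)-1\}\ge c_v\min(u^2,|u|).$$

Set $a=J/c_v$, $g_j=\beta_j(ae_0+e_j)$ and $nP_j^v(g_j)=a|\beta_j|^v/v$. Split $\{1,\dots,J\}$ into pairs. For each set $S$ containing one index from every pair, take the signal $\theta=\sum_{j\in S}(ae_0+e_j)$.

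Give $S$ the uniform prior. The coordinate $\theta_0$ is constant, and the pairs form $J/2$ independent copies of a fixed two-point Gaussian problem. The Bayes risk in Euclidean norm is therefore at least $cJ$.

Now let $\lambda_j=1$ on $S$ and $\lambda_j=\infty$ elsewhere. Write $u_j=\hat\beta_j-1$ for $j\in S$. The error vector $h$ has $h_j=u_j$ on $S$ and $h_0=a\sum_Su_j$. The optimality conditions are

$$a\psi(1+u_j)=a(z_0-h_0)+z_j-u_j.$$

Multiplying by $u_j$ and summing gives

$$|h|^2=(z_0-1)h_0+\sum_{j\in S}\{z_ju_j-a\chi(u_j)\}.$$

Subtract $|h|^2/2$ from both sides and maximize each term on the right. This yields

$$|h|^2\le(z_0-1)^2+\sum_{j\in S}\Big\{\frac{z_j^2}{2J}+(|z_j|-J)_+^2\Big\}.$$

Since $(|z_j|-J)_+\le z_j^2/(4J)$, the expectation is at most three. □

Part (b) also shows why the oracle in Theorem 1 is deterministic. For $v=2$, the fit above is almost surely a lasso fit with weights proportional to $|\hat\beta_j|$ on $S$. Thus a lasso oracle that sees the training noise cannot be matched within a factor $o(J)$.

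## 4 Discussion

For penalties of polynomial quadratic size, the worst-case price of matching the un-pooled oracle has the same logarithmic order under arbitrary designs as under orthogonal ones. For powers of the same penalties, the price can be linear in $J$. The difference comes from homogeneity. When $v=1$, each fitted component can be rescaled without changing the residual, and the noise must move the estimator along these directions.

These bounds complement those of Feng and Simon (2020). Their inequality has leading constant one and an oracle that may depend on the training data, so it is preferable when $J$ is small. Ours remain informative when $J$ far exceeds $n$.

There are three main limitations. First, the proofs use Gaussian errors, and we have not optimized the constants. Second, we give no efficient algorithm for (3). Third, for general semi-norms, such as the sparse group lasso penalty or the nuclear norm, we prove only (5). We do not know whether its last term can be removed.

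## 5 The Proof

Throughout this section $\sigma=1$.

### 5.1 Normal coordinates

Suppose first that each $C_j$ is defined by finitely many inequalities $q_i\le0$, where the $q_i$ are convex and infinitely differentiable. Call the whole system *regular* if, at every feasible point, the gradients of the active constraints are linearly independent. We assume regularity until Section 5.5.

For a set $\mathcal I$ of $s$ constraints, let $\mathcal M_{\mathcal I}$ be the set of feasible points whose active set is exactly $\mathcal I$. If it is nonempty, it is a manifold of dimension $n-s$. For $r\in\mathcal M_{\mathcal I}$, let $U$ be the matrix with columns $\nabla q_i(r)$, $i\in\mathcal I$. Let $H_i\succeq0$ be the restriction of the quadratic form $\nabla^2q_i(r)$ to the tangent space.

As in Weyl's (1939) tube formula, consider the map

$$(r,\beta)\mapsto y=r+U\beta,\qquad r\in\mathcal M_{\mathcal I},\quad\beta\in(0,\infty)^s. \tag{11}$$

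By the KKT conditions, $r$ is the projection of $y$ and $\phi(y)=U\beta$. The map is therefore injective.

Put $B=I+\sum_i\beta_iH_i$. The tangential part of $dy$ is $B\,dr$, so the Jacobian of (11) is $\det(U^\top U)^{1/2}\det B>0$. Hence (11) is a diffeomorphism onto an open set $\Omega_{\mathcal I}$. These sets are disjoint. They cover all $y$ except those with a zero multiplier on an active constraint, which form a null set.

Two facts follow. First, on $\Omega_{\mathcal I}$ the matrix $\nabla\phi$ is the identity on the normal space and $I-B^{-1}$ on the tangent space. Second, given $(\mathcal I,r)$, the vector $\beta$ has density proportional to $e^{-\Phi}$ on the positive orthant, where

$$\Phi(\beta)=\tfrac12|r+U\beta-\theta|^2-\log\det B. \tag{12}$$

Let $f_i=\beta_i\nabla q_i(r)$, so that $\phi=\sum_if_i$. With $e_i$ the coordinate vectors of $\mathbb R^s$, define

$$Z_i=\big(\beta_iB^{-1/2}H_iB^{-1/2}\big)\oplus e_ie_i^\top,\qquad \mathcal H_{ik}=\operatorname{tr}(Z_iZ_k),\qquad w_i=\sum_k\mathcal H_{ik}.$$

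The $Z_i$ are positive semidefinite, and $\sum_iZ_i=(I-B^{-1})\oplus I_s\preceq I$. The matrix $\mathcal H$ is symmetric with nonnegative entries, and $\mathcal H-I$ is a Gram matrix. Therefore

$$I\preceq\mathcal H\preceq\operatorname{diag}(w),\qquad \sum_iw_i=\|\nabla\phi\|_F^2. \tag{13}$$

Finally, put

$$K=\sum_i\frac{f_if_i^\top}{w_i},\qquad \Delta=\operatorname{tr}\{K(I+K)^{-1}\}, \tag{14}$$

with $\Delta=0$ when $s=0$. The quantity $\Delta$ is an effective dimension of the vectors $f_i$.

### 5.2 The variance controls the effective dimension

The next proof is a Cramér–Rao argument with a vector field tangent to the boundary of the orthant. Inequality (17) is a strong self-concordance property in the sense of Laddha, Lee and Vempala (2020).

**Lemma 3.** *For a regular system, $E\Delta\le5\nu$.*

*Proof.* Condition on $(\mathcal I,r)$ with $s\ge1$. Let $D=\operatorname{diag}(\beta)$ and $G=UD$, and let $\mathcal A$ be the Hessian of $\Phi-\sum_i\log\beta_i$. Differentiation gives

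$$\tilde{\mathcal A}:=D\mathcal AD=G^\top G+\mathcal H. \tag{15}$$

Fix $u\in\mathbb R^s$ and set

$$\xi=\mathcal A^{-1}u=D(I+D\,\nabla^2\Phi\,D)^{-1}Du,\qquad Y=\xi^\top\nabla\Phi-\operatorname{div}\xi.$$

The field $\xi$ is smooth on the closed orthant, and $\xi_i=0$ on the face $\beta_i=0$. The same is true of $\zeta=(\nabla\xi)\xi$, because on that face $\xi_i=0$ and $\partial_k\xi_i=0$ for $k\ne i$. All derivatives involved grow at most polynomially, while $e^{-\Phi}$ has Gaussian decay. We may therefore integrate by parts without boundary terms.

This gives $E[Yf]=E[\xi^\top\nabla f]$ for $f=1$, $f=u^\top\beta$ and $f=Y$. It also gives

$$E[\zeta^\top\nabla\Phi]=E\operatorname{div}\zeta=E\big[\operatorname{tr}\{(\nabla\xi)^2\}+\xi^\top\nabla\operatorname{div}\xi\big].$$

Write $\rho=E[u^\top\mathcal A^{-1}u]=E[\xi^\top\mathcal A\xi]$. Combining these identities,

$$EY=0,\qquad E[Y\,u^\top\beta]=\rho,\qquad EY^2=E\big[\xi^\top\nabla^2\Phi\,\xi+\operatorname{tr}\{(\nabla\xi)^2\}\big]. \tag{16}$$

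We claim that

$$\operatorname{tr}\{(\nabla\xi)^2\}\le4\,\xi^\top\mathcal A\xi. \tag{17}$$

Differentiating $\mathcal A\xi=u$ gives $\nabla\xi=-\mathcal A^{-1}\mathcal T$, where $\mathcal T$ is the derivative of $\mathcal A$ in the direction $\xi$. Put $\Xi=\sum_i(\xi_i/\beta_i)Z_i$. The symmetric matrix $\tilde{\mathcal T}=D\mathcal TD$ has entries $-2\operatorname{tr}(Z_i\Xi Z_k)$. Since $\tilde{\mathcal A}\succeq\mathcal H\succeq I$,

$$\operatorname{tr}\{(\nabla\xi)^2\}=\operatorname{tr}\big(\tilde{\mathcal A}^{-1}\tilde{\mathcal T}\tilde{\mathcal A}^{-1}\tilde{\mathcal T}\big)\le\operatorname{tr}\big(\tilde{\mathcal T}\mathcal H^{-1}\tilde{\mathcal T}\big).$$

Now $\mathcal H$ is the Gram matrix of the $Z_k$. So the $i$th diagonal entry of $\tilde{\mathcal T}\mathcal H^{-1}\tilde{\mathcal T}$ is the squared Frobenius norm of the projection of $2Z_i\Xi$ onto their span. Using $\sum_iZ_i^2\preceq\sum_iZ_i\preceq I$, the last trace is at most

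$$4\sum_i\|Z_i\Xi\|_F^2\le4\|\Xi\|_F^2=4(D^{-1}\xi)^\top\mathcal H(D^{-1}\xi)\le4\,\xi^\top\mathcal A\xi.$$

This proves (17).

By (16) and (17), $EY^2\le5\rho$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}(u^\top\beta)\ge\rho/5$. As $u$ is arbitrary, $\operatorname{Cov}(\beta)\succeq\frac15E\mathcal A^{-1}$. By (13) and (15),

$$5\operatorname{tr}\operatorname{Cov}(U\beta)\ge E\operatorname{tr}\big\{G(G^\top G+\operatorname{diag}(w))^{-1}G^\top\big\}=E\Delta.$$

Average over $(\mathcal I,r)$ and apply the law of total variance. □

### 5.3 Keeping few components

We need a version of Maurey's approximation lemma (Pisier 1981) that also preserves some linear constraints exactly. The argument is related to iterated rounding (Bansal 2019).

**Lemma 4.** *Let $f_1,\dots,f_s\in\mathbb R^n$ and $w_1,\dots,w_s>0$. Define $\Delta$ by (14), and put $W=\sum_iw_i$. For every integer $k\ge1$ there are coefficients $\alpha_i\ge0$, at most $k+4\Delta+2$ of them nonzero, such that*

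$$\Big|\sum_i\alpha_if_i-\sum_if_i\Big|^2\le\frac{8\Delta W}{k}.$$

*Proof.* If $\Delta=0$, all $f_i$ vanish. So assume $\Delta>0$. Let $Q$ project onto the eigenvectors of $K$ with eigenvalue less than one. Then $I-Q$ has rank $m\le2\Delta$, and

$$\sum_i|Qf_i|^2/w_i=\operatorname{tr}(QKQ)<2\Delta.$$

By the Cauchy–Schwarz inequality, $\sum_i|Qf_i|<A:=\sqrt{2\Delta W}$. Choose $a_i>|Qf_i|$ with $\sum_ia_i=A$, and put $u_i=Qf_i/a_i$. Then $|u_i|\le1$.

Consider the polytope of vectors $t\ge0$ that satisfy

$$\sum_i(t_i-a_i)=0,\qquad \sum_i\frac{t_i-a_i}{a_i}(I-Q)f_i=0, \tag{18}$$

together with $t_i=a_i$ when $a_i\ge A/k$, and $t_i\le A/k$ otherwise. This polytope is compact and contains $a$. Let $t$ minimize $\mathcal Q(t-a)$ over it, where

$$\mathcal Q(x)=\Big|\sum_ix_iu_i\Big|^2-2|x|^2.$$

At most $k$ coordinates have $t_i\ge A/k$. Suppose that $m'$ coordinates have $0<t_i<A/k$. Consider the directions that are supported on these coordinates and preserve (18). They form a subspace of dimension at least $m'-m-1$, and both signs of each direction are feasible. By minimality, $\mathcal Q$ is nonnegative on this subspace. Its trace there is at most $m'-2(m'-m-1)$, so $m'\le2m+2$. Hence $t$ has at most $k+4\Delta+2$ nonzero coordinates.

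Put $\alpha_i=t_i/a_i$. Using (18), then $\mathcal Q(t-a)\le0$, and then $|t_i-a_i|\le A/k$,

$$\Big|\sum_i(\alpha_i-1)f_i\Big|^2=\Big|\sum_i(t_i-a_i)u_i\Big|^2\le2|t-a|^2\le\frac{2A}{k}\sum_i|t_i-a_i|\le\frac{4A^2}{k}.\qquad\square$$

Apply Lemma 4 to the vectors and weights of Section 5.1. Let $S$ index the sets $C_j$ that own a constraint with $\alpha_i>0$. The vector $f'=\sum_i\alpha_if_i$ is an outward normal to $C_S$ at $r$, so $\Pi_{C_S}(r+f')=r$. Projections are nonexpansive, and therefore

$$|\phi_S(y)-\phi(y)|=|\Pi_{C_S}(y)-r|\le|\phi(y)-f'|.$$

When $s\ge1$, take $k=\lceil(8\Delta W/\tau)^{1/2}\rceil$. When $s=0$, take $S=\emptyset$. In both cases

$$\min_S\big\{|\phi_S-\phi|^2+\tau|S|\big\}\le2\sqrt{8\tau\Delta W}+\tau(4\Delta+3).$$

Put $F=E\|\nabla\phi\|_F^2$, which equals $EW$ by (13). Lemma 3 and the Cauchy–Schwarz inequality now give, for every regular system,

$$\mathcal E(\tau)\le13\sqrt{\tau\nu F}+20\tau\nu+3\tau. \tag{19}$$

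### 5.4 Reversing the Poincaré inequality

We bound the Gaussian area of a surface by counting its intersections with random planes. This is a standard method of integral geometry; see Edelman and Kostlan (1995). Kane (2011) used a related count to bound the Gaussian surface area of polynomial level sets.

**Lemma 5.** *Let $\Omega\subset\mathbb R^n$ be open and let $\Psi:\Omega\to\mathbb R^{2n}$ be smooth. Suppose that, for every $n\times2n$ matrix $A$ and every $a\in\mathbb R^n$, the equation $A\Psi(y)=a$ has at most $m$ solutions with $\det(A\nabla\Psi(y))\ne0$. Then*

$$(2\pi)^{-n/2}\int_\Omega e^{-|\Psi|^2/2}\det(\nabla\Psi^\top\nabla\Psi)^{1/2}\,dy\le2\sqrt n\,m.$$

*Proof.* For each $A$, the area formula gives

$$(2\pi)^{-n/2}\int_\Omega e^{-|A\Psi|^2/2}\,|\det(A\nabla\Psi)|\,dy\le m.$$

Average this over a matrix $A$ with independent standard normal entries. Fix $y$, and write $x=\Psi(y)$ and $X=\nabla\Psi(y)$. The factor $e^{-|Ax|^2/2}$ has mean $(1+|x|^2)^{-n/2}$. It tilts the rows of $A$ to independent $N(0,\Sigma)$ vectors, where $\Sigma=(I+xx^\top)^{-1}$. Moreover,

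$$\det(X^\top\Sigma X)\ge\frac{\det(X^\top X)}{1+|x|^2}.$$

Put $\alpha=(n+1)/2$ and $u=(1+|x|^2)/2$. A standard normal $n\times n$ matrix has mean absolute determinant $2^{n/2}\Gamma(\alpha)/\sqrt\pi$, where $\Gamma$ here denotes the gamma function. Hence

$$E_A\big[e^{-|Ax|^2/2}|\det(AX)|\big]\ge\frac{\Gamma(\alpha)\,u^{-\alpha}}{\sqrt{2\pi}}\det(X^\top X)^{1/2}.$$

Stirling's bound gives $\Gamma(\alpha)\ge\sqrt{2\pi/\alpha}\,(\alpha/e)^\alpha$, and we also have $(u/\alpha)^\alpha\le e^{u-\alpha}$. So the coefficient on the right is at least $(e\alpha)^{-1/2}e^{-|x|^2/2}$. Finally, $e\alpha\le4n$. □

We also use the two-homogeneous Bézout theorem (Morgan and Sommese 1987). Consider $n+s$ polynomial equations in $(r,\beta)\in\mathbb C^n\times\mathbb C^s$, where equation $i$ has degree at most $d_i$ in $r$ and at most $d_i'$ in $\beta$. The theorem says that the number of isolated solutions is at most the coefficient of $x_1^nx_2^s$ in $\prod_i(d_ix_1+d_i'x_2)$.

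**Lemma 6.** *A regular system of $M\ge1$ convex polynomial inequalities of degree at most two satisfies (8).*

*Proof.* Put $\ell'=\log(2nM)$, $t=4\ell'$ and $h=\phi-E\phi$. Define

$$\Psi(y)=(z-th,\ 2th),\qquad z=y-\theta.$$

Fix an active set $\mathcal I$ of size $s$. On $\Omega_{\mathcal I}$, the map $\Psi$ is an affine function of $r$ and $\sum_i\beta_i\nabla q_i(r)$. So $A\Psi=a$ consists of $n$ equations of degree at most one in each of $r$ and $\beta$. We append the $s$ equations $q_i(r)=0$.

Because (11) is a diffeomorphism, a solution with $\det(A\nabla\Psi)\ne0$ gives a nonsingular solution of this polynomial system. Such a solution is isolated over $\mathbb C$. The number of them is at most the coefficient of $x_1^nx_2^s$ in $(x_1+x_2)^n(2x_1)^s$, namely

$$2^s\binom ns\le(2n)^s.$$

The same count appears in Nie and Ranestad (2009) for quadratically constrained programs.

Let $\mu_1,\dots,\mu_n\in[0,1]$ be the eigenvalues of the symmetric matrix $\nabla\phi$, and set

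$$Y=t\,z^\top h-\tfrac52t^2|h|^2+\tfrac12\sum_{k}\log(1-2t\mu_k+5t^2\mu_k^2).$$

Lemma 5 says that $E[e^Y1_{\Omega_{\mathcal I}}]\le2\sqrt n\,(2n)^s$. Now let $s$ denote the size of the random active set. Since $\sum_{\mathcal I}M^{-|\mathcal I|}\le e$, we obtain $Ee^{Y-\ell's}\le2e\sqrt n$. Also $s\le\|\nabla\phi\|_F^2$. Jensen's inequality therefore gives

$$EY\le\ell'F+\log(2e\sqrt n)\le\ell'F+3\ell'. \tag{20}$$

Stein's identity gives $E[z^\top h]=E\sum_k\mu_k$. Hence

$$EY=E\sum_k\omega(t\mu_k)-\tfrac52t^2\nu,\qquad \omega(x)=x+\tfrac12\log(1-2x+5x^2).$$

For $x\ge0$,

$$\omega'(x)=\frac{3x+5x^2}{1-2x+5x^2}\ge\min(1,x),$$

as one sees by treating $x\le1/5$ and $x\ge1/5$ separately. Since $t\ge1$, we have $\omega'(x)\ge x/t$ on $[0,t]$, and so $\omega(t\mu)\ge t\mu^2/2$. Thus

$$EY\ge2\ell'F-40\ell'^2\nu.$$

Comparison with (20) gives $F\le40\ell'\nu+3$. □

### 5.5 Proofs of Lemmas 1 and 2

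Any finite smooth system can be made regular by arbitrarily small relaxations $q_i\le\varepsilon_i$. Indeed, by Sard's theorem, almost every vector $(\varepsilon_i)$ has the property that $(\varepsilon_i)_{i\in\mathcal I}$ is a regular value of $(q_i)_{i\in\mathcal I}$ for every $\mathcal I$.

For Lemma 1, write each $C_j$ as a countable intersection of half-spaces, and keep the first $k$ of them at stage $k$. For Lemma 2, keep all $M$ given inequalities at every stage. In both cases, relax the inequalities at stage $k$ by amounts in $(2^{-k-1},2^{-k})$ that make the system regular.

The resulting sets decrease to $C_j$. Projections onto a decreasing sequence of closed convex sets converge to the projection onto their intersection. Hence $\phi_S^{(k)}\to\phi_S$ pointwise for every $S$. All the sets contain the origin, so $|\phi_S^{(k)}(y)|\le|y|$. By dominated convergence,

$$\nu^{(k)}\to\nu,\qquad d^{(k)}\to d,\qquad \mathcal E^{(k)}(\tau)\to\mathcal E(\tau).$$

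The eigenvalues of $\nabla\phi^{(k)}$ lie in $[0,1]$, so Stein's identity gives $F^{(k)}\le d^{(k)}$. Passing to the limit in (19) proves Lemma 1.

In the quadratic case, we bound $F^{(k)}$ by Lemma 6 instead. Passing to the limit in (19) proves the second assertion of Lemma 2. The gradients $\nabla\phi^{(k)}$ are uniformly bounded and converge to $\nabla\phi$ as distributions. They therefore converge weakly in $L_2$ of the Gaussian measure. Thus $F\le\liminf_kF^{(k)}$, which proves (8). □

### 5.6 Proofs of the oracle inequalities

We begin with the selection step. Condition on the training data. For $\mu\in\Gamma$, let $h_\mu$ be the vector of values of $\hat g_\mu-g^*$ on $V$, and let $z'$ be the validation noise. The definition (3) gives, for each $\mu$,

$$\tfrac12|h_{\hat\lambda}|^2\le|h_\mu|^2+4\ell|\mu|_0-2z'^\top h_\mu+4\max_{\mu'\in\Gamma}\Big\{\tfrac12z'^\top h_{\mu'}-\tfrac18|h_{\mu'}|^2-\ell|\mu'|_0\Big\}.$$

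By Jensen's inequality, the maximum has expectation at most

$$\log\sum_{\mu'\in\Gamma}e^{-\ell|\mu'|_0}=J\log(1+Ne^{-\ell})\le\tfrac12.$$

Since $\mu$ may depend on the training data,

$$E|h_{\hat\lambda}|^2\le E\min_{\mu\in\Gamma}\big\{2|h_\mu|^2+8\ell|\mu|_0\big\}+4. \tag{21}$$

**Proof of Theorem 1.** We first bound the effect of rounding. Suppose that $C$ and $C'$ are closed and convex, with $0\in C\subset C'\subset(1+\delta)C$. Let $r$ and $r'$ be the projections of $y$ onto them. Then

$$(y-r')^\top(r-r')\le0,\qquad (y-r)^\top\{r'-(1+\delta)r\}\le0.$$

Adding these gives

$$|r-r'|^2\le\delta\,(y-r)^\top r\le\delta|y|^2/4. \tag{22}$$

Fix $\lambda\in\Lambda$. Given $S$, define $\mu\in\Gamma$ by rounding the finite $\lambda_j$ with $j\in S$ up to the grid, and setting all other entries to $\infty$. Then $|\mu|_0\le|S|$, and (22) gives

$$|h_\mu|^2\le3|\phi-\theta|^2+3|\phi_S-\phi|^2+\tfrac34\delta|y|^2.$$

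Since $\delta E|y|^2\le1$, inequality (21) yields

$$E|h_{\hat\lambda}|^2\le6nR(\lambda)+8\,\mathcal E(\ell)+6.$$

In part (a), both $\ell$ and $\log(2nM)$ are at most $L$. So Lemma 2 gives $\mathcal E(\ell)\le\kappa L(\nu+1)$. In part (b), Lemma 1 and the arithmetic–geometric mean inequality give $8\mathcal E(\ell)\le d+\kappa\ell(\nu+1)$. Divide by $n$. □

**Proof of Corollary 1.** Let $a=\sqrt2$ and $C=\bigcap_jC_j$. Let $h$ be the error of the fit to $\theta+z$ with parameters $\lambda$. Let $h'$ be the error of the fit to $\theta+az$ with parameters $a\lambda$. Then $\theta+h$ is an outward normal to $C$ at $z-h$, and $\theta+h'$ is an outward normal to $C$ at $z-h'/a$.

Monotonicity of normal cones gives $(h'-h)^\top(h-h'/a)\ge0$. By the Cauchy–Schwarz inequality,

$$(|h'|-|h|)(|h'|-a|h|)\le0,$$

so $|h'|\le a|h|$. Splitting the sample therefore at most doubles the oracle risk. Apply Theorem 1(a), and bound the variance by the risk. □

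**Proof of Corollary 2.** For the upper bound, set $\lambda_j=\infty$ outside $S$ and let $\lambda_j\to0$ on $S$. The risk tends to that of least squares on $X_S$.

For the lower bound, note that $\phi_S$ lies in the column space of $X_S$. For every $S$ and $y$, it follows that

$$nR_0\le2|\phi-\theta|^2+2|\phi_S-\phi|^2+|S|.$$

Hence $nR_0\le2nR(\lambda)+2\mathcal E(1)$. Lemma 2 with $M=2p$ gives $\mathcal E(1)\le\kappa\sqrt{\log(2np)}\,(\nu+1)$, and $\nu\le nR(\lambda)$. □

**Proof of Theorem 2.** Fix $\lambda\in\Gamma$, and let $S=\{j:\hat g_j\ne0\}$. We claim that the vectors of training values of these components are linearly independent.

Suppose instead that $\sum_S\alpha_j\hat g_j$ vanishes on $T$ for some $\alpha\ne0$. Replace each $\hat g_j$ by $(1+t\alpha_j)\hat g_j$ for small $t$. The fitted values are unchanged. The penalty changes by

$$t\sum_S\alpha_j\lambda_jP_j(\hat g_j)=t\sum_S\alpha_j\langle r,\hat g_j\rangle_T=0.$$

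This contradicts uniqueness and proves the claim.

For small $u$ in the span of these vectors, $\phi(y)+u$ is still an outward normal to $\bigcap_jC_j$ at $r$. So $\phi(y+u)=\phi(y)+u$. Wherever $\phi$ is differentiable, we therefore have $|S|\le\|\nabla\phi\|_F^2$. Inequality (8) now gives (9).

Finally, setting $\lambda_j=\infty$ outside $S$ does not change the fitted function. Use this element of $\Gamma$ in (21), and apply (9). This gives (10). □
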